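# Stability of Cascaded Two-Port Networked Systems Under Arbitrary Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked control system (NCS) is studied in which a rational plant and controller communicate over nonlinearly perturbed two-port links. The route changes while the loop is running, and idle links are disconnected. On a fixed route, robust stability is known to be equivalent to an "arcsin" inequality. It is shown that, for every nominal loop, there is a network in which all routes satisfy this inequality and rerouting still causes instability. The smallest nominal stability margin that protects all loops on a given network is then characterized, up to the case of equality. Its worst-case value is found in closed form for networks whose arcsine sums are at most a given $\Theta\le\pi/4$. Finally, replacing $\arcsin r$ by $2\arctan\frac{r}{2-r}$ restores a route-by-route test. No smaller additive link cost with the same first-order behavior does so.

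## I. Introduction

A feedback loop closed over a multi-hop network seldom keeps one path for long. Relays move or fail, and the routing protocol replaces them without waiting for the plant to settle. A robustness guarantee for such a loop should therefore cover changes of route as well as the imperfections of each link.

The two-port model of Gu and Qiu [4] describes a bidirectional link by a transmission matrix $I+\Delta$. Zhao, Khong and Qiu [1] proved that a linear time-invariant (LTI) loop with stability margin $b_{P,C}$ tolerates all nonlinear perturbations $\|\Delta_k\|\le r_k$ in a fixed cascade if and only if

$$\sum_k \arcsin r_k<\arcsin b_{P,C}. \tag{1}$$

This extends the arcsine theorem of Qiu and Davison [5]. Linear links are treated in [3], and [2] combines nonlinear links with uncertainty in the plant and controller. The difference between the two sides of (1) is called the *stability residue* in [1], where it is used to recheck stability after a change of topology.

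These results certify each topology as a separate system. We ask how far they extend to a loop that keeps moving between topologies. A positive residue on every route turns out not to be enough.

**Example.** Let $P=C=e^{-s}/4$, so that $b_{P,C}=15/17>\sin(\pi/3)$. One route is a single link with transmission matrix $(1-\sqrt3/2)I$. Another has two links, each with matrix $\frac32I$. Both arcsine sums equal $\pi/3$. Alternate the routes on unit time intervals, and let $g(t)I$ be the overall transmission matrix. The plant input obeys

$$u(t)=\frac{g(t-1)}{16\,g(t)}\,u(t-2).$$

On the intervals that use the first route, the factor exceeds $1.04$, so the loop is unstable.

The delays only make the example easy to check. All results below concern rational plants and controllers, with idle links disconnected.

1. Each network has a radius, computable by semidefinite programming. Every larger margin guarantees stability under arbitrary rerouting, and no smaller margin does (Theorem 1).
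2. For links with a common bound whose order can be rotated, we find the threshold for each individual loop. It shows that (1) is insufficient for *every* nominal loop, even under arbitrarily slow switching (Theorem 2).
3. For arcsine sums at most $\Theta\le\pi/4$, we determine how large the residue must be in the worst case (Theorem 3).
4. We find the smallest additive link cost that is valid under rerouting and agrees with $\arcsin r$ to first order (Theorem 4).

The proof in [1] uses the triangle inequality for angles between whole signals. That argument needs a fixed order of links. We use instead quadratic inequalities that hold at each instant along the current route. After integration in time, their terms can be regrouped link by link.

Several ingredients are classical. Sector conditions go back to Zames [6]. The multiplier and separation arguments, and the perturbations that carry energy from one time block to the next, follow ideas of Megretski and Treil [7] and Shamma [8]. The computation for identical links is a discrete Wirtinger inequality of the type in [9]. It is well known that switching between stable systems can cause instability [10], and multi-hop control networks have been modeled as switched systems in [11]. To our knowledge, the thresholds obtained here are new.

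Section II sets up the model. Section III gives the condition for a general network, and Section IV derives the explicit thresholds. Section V concludes.

## II. Preliminaries

### A. Closed-loop Stability

Signals are real vector functions on $[0,\infty)$. We write $\|x\|_\tau^2=\int_0^\tau|x(t)|^2dt$. The space $\mathcal L_{2e}$ consists of the signals for which this is finite for every $\tau$, and $\mathcal L_2$ of those with finite total energy.

A *nominal loop* is a pair of proper real rational matrices $P,C$ whose feedback interconnection is well-posed and internally stable. The graph of $P$ and the inverse graph of $C$ are

$$\mathcal G_P=\{(u,Pu):u\in\mathcal L_{2e}\},\qquad \mathcal G'_C=\{(Cy,y):y\in\mathcal L_{2e}\}.$$

The projection onto $\mathcal G_P$ along $\mathcal G'_C$ is

$$\Pi=\begin{bmatrix}I\\P\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}I&-C\end{bmatrix}\in\mathcal{RH}_\infty .$$

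The stability margin is $b_{P,C}=\|\Pi\|_\infty^{-1}\in(0,1]$.

### B. Rerouted Two-Port Networks

There are $l$ links, with bounds $r_k\in(0,1)$. A perturbation $\Delta_k$ is *admissible* if it is causal and $\|\Delta_ka\|_\tau\le r_k\|a\|_\tau$ for all $a$ and $\tau$. It may be nonlinear and time-varying.

A *route* is a nonempty list $R=(k_1,\dots,k_n)$ of distinct links, read from plant to controller. A *network* is a set $\mathcal R$ of routes that uses every link at least once. A *schedule* is a measurable map from $[0,\infty)$ to $\mathcal R$.

If the route at time $t$ is $(k_1,\dots,k_n)$, there are port signals $x_0(t),\dots,x_n(t)$. Each stacks the two directions of transmission. Put $x_{\rm in}(t)=x_0(t)$ and $x_{\rm out}(t)=x_n(t)$. The input and the increment of link $k$ are

$$a_k(t)=x_{i-1}(t),\qquad w_k(t)=x_i(t)-x_{i-1}(t)\qquad\text{if }k=k_i. \tag{2}$$

Both are zero when link $k$ is idle. With disturbance $d=(d_P,d_C,d_1,\dots,d_l)$, the NCS is

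$$\begin{aligned}&w_k(t)=(\Delta_ka_k)(t)+d_k(t)\quad\text{whenever link $k$ is in use},\\ &x_{\rm in}-d_P\in\mathcal G_P,\qquad x_{\rm out}-d_C\in\mathcal G'_C .\end{aligned} \tag{3}$$

Thus an idle link receives zero and its output is discarded, but it keeps its memory. A network with one route is the cascade of [1]. We write $\|x\|_\tau^2=\int_0^\tau\sum_i|x_i(t)|^2dt$.

**Definition 1.** The NCS is *robustly stable* if there is $\gamma$ such that $\|x\|_\tau\le\gamma\|d\|_\tau$ for every $\tau$, every schedule, all admissible perturbations and every $\mathcal L_{2e}$ solution of (3).

It is *destabilizable* if, for some periodic piecewise constant schedule and some linear admissible perturbations, (3) has a unique solution for every $d$, and some $d\in\mathcal L_2$ produces a solution outside $\mathcal L_2$.

As in [1], existence of solutions for general nonlinear perturbations is a separate well-posedness assumption. The stability estimate holds along every solution, so it also covers routing decisions that depend on the signals.

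### C. Sector Forms

For an interval $J=[c-h,c+h]$ with $h>0$, define

$$Q_J(x,x')=\frac{|x'-cx|^2-h^2|x|^2}{h}.$$

For scalar arguments, this is the unique quadratic form that has determinant $-1$, has a positive coefficient of $x'^2$, and vanishes when $x'/x$ is an endpoint of $J$. Vector arguments are handled by summing over coordinates.

For $0<\theta<\pi/2$, let $I_\theta=[\sec\theta-\tan\theta,\ \sec\theta+\tan\theta]$. These intervals increase with $\theta$, they have $h/c=\sin\theta$, and

$$Q_{I_\theta}(x,x')=\frac{(x^2+x'^2)\cos\theta-2xx'}{\sin\theta}.$$

**Property 1.** If $J\subset J'$, then $Q_J\ge Q_{J'}$.

**Property 2.** If $\theta+\theta'<\pi/2$, then
$$Q_{I_\theta}(x,x')+Q_{I_{\theta'}}(x',x'')\ge Q_{I_{\theta+\theta'}}(x,x'').$$

**Property 3.** Let $r=2\sin\eta$ with $0<2n\eta<\pi/2$. Then

$$\min_{x_1,\dots,x_{n-1}}\ \sum_{i=1}^nQ_{[1-r,1+r]}(x_{i-1},x_i)=Q_J(x_0,x_n),$$

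where $J$ has center and half-width

$$c=\frac{\cos\eta}{\cos(2n-1)\eta},\qquad h=\frac{\sin 2n\eta}{\cos(2n-1)\eta}. \tag{4}$$

The minimizer depends linearly on $(x_0,x_n)$.

These properties are proved in Appendix A.

## III. Feedback Interconnections with Rerouted Uncertainties

A *path* on a route $R=(k_1,\dots,k_n)$ is a vector $x\in\mathbb R^{n+1}$. Given multipliers $\lambda_1,\dots,\lambda_l$, put

$$A_R(x)=\sum_{i=1}^n\lambda_{k_i}\big[(x_i-x_{i-1})^2-r_{k_i}^2x_{i-1}^2\big].$$

A link has the same multiplier on every route. If $\lambda_k=1/r_k$, its term is $Q_{[1-r_k,1+r_k]}$.

**Definition 2.** An interval $J=[c-h,c+h]\subset(0,\infty)$ is *certified* if there are positive multipliers such that $A_R(x)\ge Q_J(x_0,x_n)$ for all $R\in\mathcal R$ and all paths $x$. The *radius* $\rho(\mathcal R)$ is the infimum of $h/c$ over certified intervals. It equals $1$ if there are none.

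**Theorem 1.** *Let $\mathcal R$ be any network.*

1. *The NCS is robustly stable for every nominal loop with $b_{P,C}>\rho(\mathcal R)$.*
2. *If $0<b<\rho(\mathcal R)$, there is a nominal loop with $b_{P,C}>b$ for which the NCS is destabilizable. Its plant has one input and possibly several outputs.*

The radius is therefore the exact threshold for guarantees that use only the nominal margin. An individual loop may tolerate more.

The second statement rests on two propositions, proved in Appendix B. The first turns an energy balance into a sustained oscillation.

**Proposition 1.** *Fix a nominal loop, a $T$-periodic piecewise constant schedule, and $T$-periodic port signals in $\mathcal L_{2e}$. Suppose that $x_{\rm in}\ne0$ and $x_{\rm out}$ are trigonometric polynomials whose coefficients at each frequency $\omega$ lie in the image and the kernel of $\Pi(j\omega)$, respectively. If $\|w_k\|_T\le r_k\|a_k\|_T$ for all $k$, the NCS is destabilizable.*

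The second builds a loop around a given energy balance. A *witness with $N$ slots* assigns a route and a path to each $t\in[0,N)$, in a piecewise constant way, subject to two requirements:

- on the slot $[i-1,i)$, the end values of the path are constants $(\xi_i,\zeta_i)$;
- the scalar signals (2) satisfy $\|w_k\|_N<r_k\|a_k\|_N$ for every link.

For nonzero $\xi,\zeta\in\mathbb R^N$, let $\angle(\xi,\zeta)\in[0,\pi/2]$ be the angle between the lines they span.

**Proposition 2.** *Suppose a witness with $N$ slots has $\xi,\zeta\neq0$ and $\sin\angle(\xi,\zeta)>b>0$. Then the NCS is destabilizable for some nominal loop with $b_{P,C}>b$, whose plant has one input and $N-1$ outputs.*

*Proof of Theorem 1.* **Statement 1.** Choose a certified $J$ with $h<c\,b_{P,C}$. For $g\in\mathcal G_P$ and $g'\in\mathcal G'_C$ we have $\Pi(cg-g')=cg$. By causality,
$$\|g'-cg\|_\tau\ge c\,b_{P,C}\|g\|_\tau.$$
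Hence there is $\varepsilon>0$, independent of $\tau$, such that

$$\int_0^\tau \big[Q_J(g,g')-\varepsilon(|g|^2+|g'|^2)\big]dt\ge0. \tag{5}$$

For each route, consider the quadratic form

$$A_R(x)-Q_J(x_0,x_n)+\varepsilon(x_0^2+x_n^2). \tag{6}$$

We claim it is positive definite. A null vector has $x_0=x_n=0$ and minimizes the nonnegative form $A_R-Q_J$. The gradient of $A_R$ therefore vanishes there. Since the multipliers are positive, the derivative in $x_0$ gives $x_1=0$, the derivative in $x_1$ then gives $x_2=0$, and so on. There are finitely many routes, so all the forms (6) are bounded below by $\varepsilon'|x|^2$ for some $\varepsilon'>0$.

Take a solution of (3), and put $X=\|x\|_\tau$ and $D=\|d\|_\tau$. Let $R(t)$ be the schedule. Regrouping by links and using $\|w_k\|_\tau\le r_k\|a_k\|_\tau+D$ gives

$$\int_0^\tau A_{R(t)}(x(t))\,dt=\sum_k\lambda_k\big(\|w_k\|_\tau^2-r_k^2\|a_k\|_\tau^2\big)\le K_1D(X+D).$$

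Apply (5) to $g=x_{\rm in}-d_P$ and $g'=x_{\rm out}-d_C$. Expanding the squares gives

$$\int_0^\tau\big[Q_J(x_{\rm in},x_{\rm out})-\varepsilon(|x_{\rm in}|^2+|x_{\rm out}|^2)\big]dt\ge-K_2D(X+D).$$

The constants $K_1,K_2$ depend only on the certificate and $\varepsilon$. Integrating (6) yields $\varepsilon'X^2\le(K_1+K_2)D(X+D)$, and so $X\le\gamma D$.

**Statement 2.** By Proposition 2, it suffices to find a witness with $\sin\angle(\xi,\zeta)>b$. Suppose there is none, and put $\kappa=\sqrt{1-b^2}>0$.

To a route and a path, associate a pair $(E,G)$. Here $E\in\mathbb R^l$ has entries $w_k^2-r_k^2a_k^2$, and $G=(x_0,x_n)^T(x_0,x_n)$. Finite sums of such pairs form a convex cone $\mathcal K$. A sum in which every entry of $E$ is negative is a witness with one slot per term, and its $G$ is the Gram matrix of $\xi,\zeta$.

No such sum has $G_{12}=0$. Otherwise we could append two small paths, one with only $x_0\neq0$ and one with only $x_n\ne0$, and obtain a witness with nonzero orthogonal $\xi,\zeta$. These sums form a convex set, and constant paths on all routes give a member with $G_{12}>0$. All of them therefore satisfy $G_{12}\ge\kappa\sqrt{G_{11}G_{22}}$.

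Thus $\mathcal K$ is disjoint from the open convex cone $(-\infty,0)^l\times\mathcal B$, where

$$\mathcal B=\{G=G^T:\ G_{11}>0,\ G_{22}>0,\ G_{12}<\kappa\sqrt{G_{11}G_{22}}\}.$$

Separation gives a nonzero functional
$$\lambda^TE-(pG_{11}+qG_{22}-2sG_{12})$$
that is nonnegative on $\mathcal K$ and nonpositive on the open cone. The second fact gives $\lambda\ge0$, $p,q,s\ge0$ and $\sqrt{pq}\ge\kappa s$. The first gives

$$A_R(x)\ge px_0^2+qx_n^2-2sx_0x_n\qquad\text{for all }R,x. \tag{7}$$

If $\lambda=0$, then (7) forces $p=q=0$, and then $s=0$, which is impossible. A constant path on a route with a positive multiplier now gives $p+q<2s$. Hence $s>0$, and then $p,q>0$.

Every multiplier is positive. Indeed, if $\lambda_k=0$, a path that equals $0$ before link $k$ and $1$ after it has $A_R\le0<q$, contrary to (7).

The right side of (7) is thus a positive multiple of some $Q_J$, with $J\subset(0,\infty)$ and $h/c=\sqrt{s^2-pq}/s\le b$. After rescaling $\lambda$, this interval is certified. That contradicts $b<\rho(\mathcal R)$. ∎

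**Remark 1.** Normalize $s=1$ in (7). Then (7) and the constraints $\lambda\ge0$, $p,q\ge0$, $\sqrt{pq}\ge\kappa$ are linear matrix inequalities. Maximizing $\kappa$ computes the radius by a semidefinite program with one block per route.

## IV. Networked Robust Stability with Rerouted Cascades

### A. Links with a Common Bound

We first treat a case in which the threshold is exact for each nominal loop.

**Theorem 2.** *Suppose that all links have bound $r$, that no route has more than $n$ links, and that $\mathcal R$ contains all cyclic shifts of some route with $n$ links. For any nominal loop, the NCS is robustly stable if*

$$2n\arcsin\frac r2<\arcsin\Big(b_{P,C}\sqrt{1-r^2/4}\Big). \tag{8}$$

*If (8) is strictly reversed, the NCS is destabilizable, and the time between switches may be taken arbitrarily long.*

*Proof.* Put $\eta=\arcsin(r/2)$ and $\lambda_k=1/r$. Under (8), the interval $J$ in (4) has
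$$h/c=\sin 2n\eta/\cos\eta<b_{P,C}\le 1.$$
Extending a shorter path to $n$ steps by repeating its last value adds only nonpositive terms. Property 3 therefore certifies $J$, and Theorem 1 applies.

Now suppose (8) is strictly reversed. Its left side increases with $r$, while its right side decreases and is below $\pi/2$. After reducing $r$ if necessary, we may assume $2n\eta<\pi/2$ and $h/c>b_{P,C}$.

Choose $\omega>0$ and a complex vector $v$ with $c|v|<h|\Pi(j\omega)v|$. Set

$$x_{\rm in}=\operatorname{Re}\big(\Pi(j\omega)v\,e^{j\omega t}\big),\qquad x_{\rm out}=c\,x_{\rm in}-c\operatorname{Re}\big(v\,e^{j\omega t}\big).$$

The integral of $Q_J(x_{\rm in},x_{\rm out})$ over a period is negative. Fill in the interior ports with the minimizer of Property 3, and use each of the $n$ cyclic shifts for the same number $M$ of periods.

Over the full cycle $T=2\pi nM/\omega$, each of the $n$ links occupies each position for $M$ periods. Hence

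$$\|w_k\|_T^2-r^2\|a_k\|_T^2=rM\int_0^{2\pi/\omega}Q_J(x_{\rm in},x_{\rm out})\,dt<0.$$

All other links are idle. Proposition 1 applies, and $M$ is arbitrary. ∎

For two links and $r\le1/\sqrt2$, conditions (1) and (8) read

$$2r\sqrt{1-r^2}<b_{P,C}\qquad\text{and}\qquad r(2-r^2)<b_{P,C},$$

respectively. The second left side is strictly larger than the first. Taking $r$ slightly below $\sin(\frac12\arcsin b_{P,C})$ proves the following.

**Corollary 1.** *For every nominal loop, there is a common bound for two links that satisfies (1), but for which the NCS is destabilizable when their order can be exchanged.*

When $b_{P,C}=1$, the threshold for $r$ drops from $1/\sqrt2$ to $(\sqrt5-1)/2$.

### B. The Residue Required for Rerouting

Suppose now that all we know about the network is

$$\sum_{k\in R}\arcsin r_k\le\Theta\qquad\text{for every }R\in\mathcal R. \tag{9}$$

The numbers of links and routes are arbitrary, as are the ways in which routes share links. Define

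$$B(\Theta)=\frac{1+\sin\Theta-(1-\sin\Theta)\cos\Theta}{1+\sin\Theta+(1-\sin\Theta)\cos\Theta}.$$

This is the ratio $h/c$ of the interval $J_\Theta=[1-\sin\Theta,\ \sec\Theta+\tan\Theta]$.

**Theorem 3.** *Let $0<\Theta<\pi/2$.*

1. *If $\Theta\le\pi/4$ and $b_{P,C}>B(\Theta)$, the NCS is robustly stable on every network satisfying (9).*
2. *If $0<b<B(\Theta)$, there are a network satisfying (9) and a single-input single-output (SISO) nominal loop with $b_{P,C}>b$ for which the NCS is destabilizable.*

For $\Theta\le\pi/4$, the critical residue is therefore

$$\arcsin B(\Theta)-\Theta=\Theta^2/4+O(\Theta^3).$$

It is about $3.5^\circ$ at $\Theta=30^\circ$ and $6.6^\circ$ at $\Theta=45^\circ$. This range covers all margins up to $B(\pi/4)\approx0.78$.

Some restriction on $\Theta$ is needed in the first statement. If $\Theta>2\arcsin\frac{\sqrt5-1}{2}\approx76.3^\circ$, Theorem 2 gives a network satisfying (9) on which every loop is destabilizable, although $B(\Theta)<1$.

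The proof uses two lemmas. The first shows that one coarse link can supply the lower end of $J_\Theta$, while many fine links, used in rotation, supply the upper end.

**Lemma 1.** *Let $r_0\in(0,1)$ and $\Theta\in(0,\pi/2)$. Put $\alpha=1-r_0$ and $\beta=\sec\Theta+\tan\Theta$, and let $0<b<\frac{\beta-\alpha}{\beta+\alpha}$. Let $\mathcal R_n$ consist of a one-link route with bound $r_0$ and the cyclic shifts of a route of $n$ further links with bound $\sin(\Theta/n)$. For all large $n$, the NCS on $\mathcal R_n$ is destabilizable for some SISO nominal loop with $b_{P,C}>b$.*

*Proof.* Choose $\alpha<\alpha'<1<\beta'<\beta$ with $\frac{\beta'-\alpha'}{\beta'+\alpha'}>b$. For $r=\sin(\Theta/n)$, the interval $J$ in (4) converges to $I_\Theta$. It therefore contains $\beta'$ in its interior for large $n$.

We build a witness with two slots. In the first, use the one-link route with $(\xi_1,\zeta_1)=\sqrt{\beta'}\,(1,\alpha')$. Its energy inequality is strict because $1-\alpha'<r_0$.

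In the second, use the minimizing path of Property 3 with $(\xi_2,\zeta_2)=\sqrt{\alpha'}\,(1,\beta')$. Run each cyclic shift for time $1/n$. Each of the $n$ links then has
$$\|w_k\|_2^2-r^2\|a_k\|_2^2=\frac rn\,Q_J(\xi_2,\zeta_2)<0.$$

Finally, $\xi=(\sqrt{\beta'},\sqrt{\alpha'})$ and $\zeta$ is proportional to $(\sqrt{\alpha'},\sqrt{\beta'})$. Hence $\sin\angle(\xi,\zeta)=\frac{\beta'-\alpha'}{\beta'+\alpha'}>b$, and Proposition 2 applies. ∎

The second lemma shows that no mixture of link sizes is worse. Write $L_\theta=[1-\sin\theta,1+\sin\theta]$.

**Lemma 2.** *If $\theta_i>0$ and $\theta_1+\dots+\theta_n=\Theta\le\pi/4$, then*
$$\sum_{i=1}^nQ_{L_{\theta_i}}(x_{i-1},x_i)\ge Q_{J_\Theta}(x_0,x_n).$$

*Proof.* **One step.** Let $0<\varphi<\varphi'<\pi/2$, and put

$$\theta=\varphi'-\varphi,\qquad t=\tan\frac\theta2,\qquad \delta=\cot\varphi-\cot\varphi'=\frac{\sin\theta}{\sin\varphi\sin\varphi'}.$$

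We use Jacobi's classical substitution $x=y\sin\varphi$, $x'=y'\sin\varphi'$. Comparing coefficients gives

$$\begin{aligned}Q_{I_\theta}(x,x')&=x'^2\cot\varphi'-x^2\cot\varphi+(y'-y)^2/\delta,\\ Q_{L_\theta}(x,x')&=Q_{I_\theta}(x,x')+t\,(x'^2-x^2\cos\theta).\end{aligned}$$

For fixed $y'-y$, the last term is strictly convex in $y$. Its minimum is $-(y'-y)^2/e$, where

$$e=\frac1t\Big(\frac1{\sin^2\varphi\cos\theta}-\frac1{\sin^2\varphi'}\Big).$$

The minimum is attained when

$$x'\sin\varphi'=x\sin\varphi\cos\theta. \tag{10}$$

Let $S=\sin(\varphi+\varphi')$. We have $\sin^2\varphi'-\sin^2\varphi=S\sin\theta$ and $\sin\varphi'-\sin\varphi\cos\theta=\cos\varphi\sin\theta$. Therefore

$$\begin{aligned}F:=\frac{t(e-\delta)}{\delta^2}&=\frac S{\sin\theta}+\frac{\sin^2\varphi'}{\cos\theta\,(1+\cos\theta)}-\frac{\sin\varphi\sin\varphi'}{1+\cos\theta}\\&=\frac S{\sin\theta}+\frac{t\,(S+\sin\theta)}{2\cos\theta}>0.\end{aligned} \tag{11}$$

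It follows that $1/\delta-1/e=1/z$, where $z=\delta+t/F>0$. We conclude that

$$Q_{L_\theta}(x,x')\ge x'^2\cot\varphi'-x^2\cot\varphi+(y'-y)^2/z, \tag{12}$$

with equality under (10).

**Comparison with a single link.** Put $\varphi_i=\pi/4-\Theta/2+\theta_1+\dots+\theta_i$, so that $\varphi_0+\varphi_n=\pi/2$. A subscript $i$ refers to the step from $\varphi_{i-1}$ to $\varphi_i$. A subscript $*$ refers to a single step from $\varphi_0$ to $\varphi_n$. We claim that $\sum_iz_i\le z_*$.

Since $|\varphi_{i-1}+\varphi_i-\pi/2|\le\Theta-\theta_i$, we have $S_i\ge\cos(\Theta-\theta_i)$. Substitution in (11) gives $F_i\ge f(\theta_i)$ and $F_*=f(\Theta)$, where

$$f(\theta)=\sin\Theta+\cos\Theta\Big(\cot\theta+\frac12\tan\frac\theta2\Big)+\frac{1+\sin\Theta}2(\sec\theta-1).$$

The function $f$ is convex on $(0,\pi/2)$, and

$$f'(\Theta)=\frac12\Big(\frac{\sin\Theta}{1-\sin\Theta}-\frac{\cos\Theta}{1-\cos\Theta}\Big)\le0$$

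because $\Theta\le\pi/4$. Thus $f$ is nonincreasing on $(0,\Theta]$, and $F_i\ge F_*$. Also $\sum_i\delta_i=\delta_*$ by telescoping, and $\sum_it_i\le t_*$ by superadditivity of the tangent. This proves the claim.

**Summation.** Let $\mu=\sin\varphi_0\sin\varphi_n$. It equals both $\sin\varphi_0\cos\varphi_0$ and $\sin\varphi_n\cos\varphi_n$. Summing (12) and applying the Cauchy–Schwarz inequality gives

$$\sum_iQ_{L_{\theta_i}}(x_{i-1},x_i)\ge W:=\mu(y_n^2-y_0^2)+(y_n-y_0)^2/z_*.$$

It remains to identify $W$. Its determinant is $-\mu^2$ in the variables $(y_0,y_n)$, and hence $-1$ in $(x_0,x_n)$. Its coefficient of $x_n^2$ is positive. It vanishes when $y_n=y_0$, that is, when
$$x_n/x_0=\tan\varphi_n=\sec\Theta+\tan\Theta.$$

Moreover, $W$ is the right side of (12) for the single step. For that step, (10) reads
$$x_n/x_0=\cos\Theta/\tan\varphi_n=1-\sin\Theta.$$
At this ratio, $W=Q_{L_\Theta}=0$. Therefore $W=Q_{J_\Theta}$. ∎

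*Proof of Theorem 3.* Take $\lambda_k=1/r_k$. The intervals $J_\Theta$ increase with $\Theta$, so Lemma 2 and Property 1 certify $J_\Theta$ on every network satisfying (9) with $\Theta\le\pi/4$. Theorem 1 gives the first statement. The second is Lemma 1 with $r_0=\sin\Theta$. ∎

### C. Scalability of the Stability Condition

A practical advantage of (1) is that each link contributes a cost depending only on its own bound. This advantage can be kept under rerouting, with no restriction on the margin.

Call a cost $v:(0,1)\to[0,\infty)$ *safe* if, for every nominal loop and every network, the inequalities

$$\sum_{k\in R}v(r_k)<\arcsin b_{P,C}\qquad\text{for all }R\in\mathcal R$$

imply robust stability. By Corollary 1, $\arcsin$ is not safe.

**Theorem 4.** *The cost*
$$\psi(r)=2\arctan\frac r{2-r}$$
*is safe. Every safe cost $v$ with $v(r)/r\to1$ as $r\to0$ satisfies $v\ge\psi$ on $(0,1)$.*

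*Proof.* The identity $\sec\theta-\tan\theta=\tan(\pi/4-\theta/2)$ gives

$$I_{\psi(r)}=\Big[1-r,\ \frac1{1-r}\Big]\supset[1-r,1+r].$$

Let $\Psi$ be the largest $\psi$-cost of a route, and suppose $\Psi<\arcsin b_{P,C}$. With $\lambda_k=1/r_k$, Properties 1 and 2 give

$$A_R(x)\ge\sum_iQ_{I_{\psi(r_{k_i})}}(x_{i-1},x_i)\ge Q_{I_\Psi}(x_0,x_n).$$

Hence $\rho(\mathcal R)\le\sin\Psi<b_{P,C}$, and $\psi$ is safe by Theorem 1.

Now let $v(r)/r\to1$, and suppose $v(r_0)<\psi(r_0)$ for some $r_0$. Choose $\Theta$ strictly between these two values, and put $\beta=\sec\Theta+\tan\Theta$. Then $\alpha=1-r_0<1/\beta$, so we can choose $b$ with

$$\sin\Theta=\frac{\beta-1/\beta}{\beta+1/\beta}<b<\frac{\beta-\alpha}{\beta+\alpha}.$$

The route costs in the network of Lemma 1 are $v(r_0)<\Theta$ and $n\,v(\sin(\Theta/n))$, which tends to $\Theta$. For large $n$, both are below $\arcsin b$. Yet the lemma gives a destabilizable NCS with $b_{P,C}>b$. Hence $v$ is not safe. ∎

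A routing protocol can thus give link $k$ the weight $\psi(r_k)=r_k+r_k^2/2+O(r_k^3)$. At any instant it may select any route of weight below $\arcsin b_{P,C}$. It needs neither a dwell time nor a record of earlier routes.

## V. Conclusion

The arcsine condition for a fixed two-port cascade does not guarantee stability when routes change, even if idle links are disconnected. For this model, we have characterized the margin that a given network requires and found its worst case for arcsine sums up to $\pi/4$. We have also identified the smallest safe additive cost that agrees with $\arcsin r$ to first order.

The controller enters all these conditions only through $b_{P,C}$, so the usual $\mathcal H_\infty$ design still optimizes them. For $\Theta>\pi/4$, Theorem 3 gives only a lower bound on the required margin. Determining its exact value throughout that range remains open.

## Appendix A: Proofs of Properties 1, 2 and 3

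For Property 1, write

$$Q_J(x,x')=\max_{p\in\mathbb R}\big[2p(x'-cx)-h(p^2+x^2)\big].$$

The inclusion $J\subset J'$ means $|c'-c|\le h'-h$. The bracket for $J$ then exceeds the bracket for $J'$ by
$$2px(c'-c)+(h'-h)(p^2+x^2)\ge0.$$

For Property 2, consider $\int_0^\theta(\dot z^2-z^2)$ over continuous piecewise smooth functions with $z(0)=x$ and $z(\theta)=x'$. By Wirtinger's inequality, this integral is nonnegative on functions vanishing at both ends, since $\theta<\pi$. Its minimum is therefore attained at the solution of $\ddot z+z=0$, and integration by parts gives the value $Q_{I_\theta}(x,x')$. Concatenating the minimizers for $\theta$ and $\theta'$ gives a competitor for $\theta+\theta'$.

For Property 3, the discrete Wirtinger inequality [9] states that

$$\sum_{i=1}^n(x_i-x_{i-1})^2\ge4\sin^2\frac\pi{2n}\,\sum_{i=1}^{n-1}x_i^2\qquad\text{when }x_0=x_n=0.$$

The sum to be minimized is therefore strictly convex in the interior variables. Its stationarity equations are $x_{i+1}+x_{i-1}=2x_i\cos2\eta$, with solution

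$$x_i=\frac{x_0\sin2(n-i)\eta+x_n\sin2i\eta}{\sin2n\eta}.$$

Summation by parts shows that the minimum is

$$\frac{x_n(x_n-x_{n-1})+x_0\big((1-r^2)x_0-x_1\big)}r=\frac{x_n^2\cos(2n-1)\eta-2x_0x_n\cos\eta+x_0^2\cos(2n+1)\eta}{\sin2n\eta}.$$

This is $Q_J$ with the parameters (4), because $\cos^2\eta-\sin^22n\eta=\cos(2n-1)\eta\,\cos(2n+1)\eta$. ∎

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $a_k=0$, then $w_k=0$, and we take $\Delta_k=0$. Otherwise let $\Delta_ka$ vanish on $[0,T)$. For $t\in[iT,(i+1)T)$ with $i\ge1$, put

$$(\Delta_ka)(t)=\frac{w_k(t)}{\|a_k\|_T^2}\int_{(i-1)T}^{iT}a_k(t')^Ta(t')\,dt'.$$

This operator is linear and causal. By the Cauchy–Schwarz inequality, its gain is at most $\|w_k\|_T/\|a_k\|_T\le r_k$.

On each period, the link increments are determined by $d$ and by the preceding period. Their sum is $x_{\rm out}-x_{\rm in}$. So (3) reduces on that period to the nominal loop with a known injection, and it has a unique solution for every $d$.

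Let $d_k$ equal $w_k$ on $[0,T)$ and zero afterwards. Let $d_P=(I-\Pi)x_{\rm in}$ and $d_C=\Pi x_{\rm out}$. The last two signals are responses of stable rational systems with zero steady state, so $d\in\mathcal L_2$. The given periodic port signals solve (3) for this $d$, and they are not in $\mathcal L_2$. ∎

For Proposition 2, we imitate a delay at finitely many frequencies by a stably invertible filter of nearly unit gain.

**Lemma 3.** *Let $t_0\in\mathbb R$ and $\varepsilon>0$, and fix finitely many real frequencies. There is a scalar $f$ with $f^{\pm1}\in\mathcal{RH}_\infty$ and $\|f^{\pm1}\|_\infty\le1+\varepsilon$, such that $|f(j\omega)-e^{-j\omega t_0}|\le\varepsilon$ at each of these frequencies.*

*Proof.* For a real, even, smooth, compactly supported function $\phi$, let

$$g(s)=\frac1\pi\int_{\mathbb R}\frac{\phi(\omega')}{s-j\omega'}\,d\omega'.$$

This function is analytic in the right half-plane and real on the positive real axis. It extends continuously to the imaginary axis and to infinity. Moreover $|\operatorname{Re}g|\le\|\phi\|_\infty$, and

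$$\operatorname{Im}g(j\omega)=-\frac1\pi\,{\rm p.v.}\!\int_0^\infty\frac{2\omega\,\phi(\omega')}{\omega^2-\omega'^2}\,d\omega'\qquad(\omega>0).$$

Let $\omega_1,\dots,\omega_K$ be the distinct nonzero absolute values of the given frequencies. Fix $\delta>0$. As $\phi$ ranges over $\|\phi\|_\infty\le\delta$, the vectors $(\operatorname{Im}g(j\omega_i))_i$ form a symmetric convex subset of $\mathbb R^K$.

Every nonzero linear functional is unbounded on this set, because the corresponding combination of kernels has a nonintegrable pole. The set lies in no half-space, so it is all of $\mathbb R^K$.

Choose $\phi$ with $\operatorname{Im}g(j\omega_i)=-\omega_it_0$ for all $i$. Then $e^g$ has the required phases, including those at zero and negative frequencies. Its modulus lies in $[e^{-\delta},e^\delta]$ on the closed half-plane. Take $\delta$ small, and approximate $e^g$ uniformly by a real polynomial in $(1-s)/(1+s)$. ∎

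*Proof of Proposition 2.* Let $\nu$ be the component of $\xi$ orthogonal to $\zeta$. Then $\nu^T\xi=|\nu|^2>0$. After permuting the slots, we may assume $\xi_1\nu_1\ne0$.

Let $\chi$ be a partial Fourier sum of the $N$-periodic indicator of $[0,1)$. For $i=1,\dots,N$, apply Lemma 3 at the frequencies of $\chi$ with $t_0=i-1$, obtaining $f_i$. Put $H=\operatorname{diag}(f_1,\dots,f_N)$. Define a column $P$ and a row $C$ by

$$P_i=\frac{f_i\xi_i}{f_1\xi_1},\qquad C_i=-\frac{f_1\nu_i}{f_i\nu_1},\qquad i=2,\dots,N.$$

Both are stable, and $1-CP=\nu^T\xi/(\xi_1\nu_1)$ is a nonzero constant. They form a nominal loop with

$$\Pi=H\,\frac{\xi\nu^T}{\nu^T\xi}\,H^{-1}.$$

Therefore $b_{P,C}\ge(1+\varepsilon)^{-2}\sin\angle(\xi,\zeta)$, which exceeds $b$ for small $\varepsilon$.

Repeat the schedule of the witness periodically. Let $x_{\rm in}$ and $x_{\rm out}$ be the periodic steady-state responses of $H$ to $\xi\chi$ and $\zeta\chi$. Their Fourier coefficients lie in the image and the kernel of $\Pi(j\omega)$, respectively. On slot $i$, let the interior port signals be the interior values of the witness multiplied by the coordinate vector $e_i$.

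Take the Fourier sum long enough, and then $\varepsilon$ small enough. This makes $x_{\rm in}$ and $x_{\rm out}$ arbitrarily close in $\mathcal L_2[0,N]$ to the functions equal to $\xi_ie_i$ and $\zeta_ie_i$ on slot $i$. With those limiting end signals, the link energies are exactly those of the witness. Its finitely many strict inequalities therefore persist, and $x_{\rm in}\ne0$. Proposition 1 completes the proof. ∎

## References

[1] D. Zhao, S. Z. Khong, and L. Qiu, "Stabilization of cascaded two-port networked systems against nonlinear perturbations," in *Proc. 56th IEEE Conf. Decision and Control*, 2017. arXiv:1709.06000.

[2] D. Zhao, S. Z. Khong, and L. Qiu, "Stabilization of cascaded two-port networked systems with simultaneous nonlinear uncertainties," *Automatica*, vol. 123, 2021. arXiv:2008.02152.

[3] D. Zhao, L. Qiu, and G. Gu, "Stabilization of two-port networked systems with simultaneous uncertainties in plant, controller, and communication channels," *IEEE Trans. Automat. Control*, vol. 65, 2020.

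[4] G. Gu and L. Qiu, "A two-port approach to networked feedback stabilization," in *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[5] L. Qiu and E. J. Davison, "Feedback stability under simultaneous gap metric uncertainties in plant and controller," *Systems Control Lett.*, vol. 18, 1992.

[6] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Automat. Control*, vol. 11, 1966.

[7] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, 1993.

[8] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[9] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.

[10] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

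[11] R. Alur, A. D'Innocenzo, K. H. Johansson, G. J. Pappas, and G. Weiss, "Compositional modeling and analysis of multi-hop control networks," *IEEE Trans. Automat. Control*, vol. 56, 2011.
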